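\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amssymb,mathtools,booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}{\mathbf n}
\newcommand{\q}{\mathbf q}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\tod}{\xrightarrow{\ d\ }}
\DeclareMathOperator{\dv}{div}

\title[Parallel Displacement of Free Boundaries]{Parallel Displacement of Free Boundaries in Bilevel Obstacle Problems with All-or-Nothing Followers}
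\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a measure-parameterized bilevel obstacle problem in which every follower makes an all-or-nothing choice.
The reduced integrand is then the distribution function of the type law.
A positive density gives an obstacle problem, whereas a sample of size $N$ gives a nonconvex Bernoulli problem with $N$ random layers.
Near a regular population solution, in every dimension $d\geq2$, we show that an arbitrary perturbation of the law moves the free boundary, to leading order, onto a parallel surface.
The displacement is an explicit scalar functional of the law, and it is the only obstruction to Wasserstein continuity.
For the obstacle problem, the empirical policy converges uniformly at rate $N^{-1/2}$, but the free boundary fluctuates at rate $\sqrt{\log N/N}$.
The limit is a single Gaussian variable, common to all boundary points and independent of the geometry.
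Once this translation is removed, the boundary satisfies a root-$N$ functional central limit theorem.
For power laws leading to Alt--Phillips problems, the logarithm disappears, the rate is a slower power of $N$, and the limit is a Poisson functional.
\end{abstract}

\maketitle

\section{Introduction}

A leader who faces a population of followers usually knows the law of their types only approximately.
If the leader's policy is a function constrained by an obstacle, the error affects both the policy and the interface at which the constraint starts to bind.
Huang \cite{Huang} analyzed this dependence for strongly convex followers with a type-Lipschitz reduced marginal.
That paper proves Wasserstein stability of the policy, a root-$N$ central limit theorem for a one-dimensional threshold, and a conditional result in higher dimensions.
It names set-valued responses as a regime beyond its scope.

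We ask what becomes of the free boundary for the simplest such follower, who acts precisely when the policy exceeds a private level $\theta$.
A firm that relocates when the local tax rate passes its reservation rate is an example.
The loss of the leader is the mass of followers who act, so a type law $\nu$ enters as follows:
\[
\nu\longmapsto F_\nu(z)=\nu([0,z))\longmapsto
\min_v\int_\Omega\tfrac12|\nabla v|^2+F_\nu(v)\longmapsto\text{free boundary}.
\]
The law is now the nonlinearity of the Euler equation.
Lebesgue measure gives the classical obstacle problem, a point mass gives the Alt--Caffarelli problem \cite{AC}, and a power law gives the Alt--Phillips problem \cite{AP}.
Sampling therefore changes the kind of free boundary problem being solved.
The empirical energy is discontinuous and nonconvex, and its minimizers leave the contact set linearly.

Stability of regular obstacle free boundaries goes back to Schaeffer \cite{Schaeffer}.
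Blank \cite{Blank} obtained linear Hausdorff estimates, Serfaty and Serra \cite{SS} computed the normal velocity and acceleration, and Blank and LeCrone \cite{BL} proved linear estimates in measure.
Abedin and Feldman \cite{AF} treated rapidly oscillating obstacles.
These works perturb the obstacle, the forcing, or the boundary values, and the perturbed problem is still an obstacle problem.
Allen, Kriventsov, and Shahgholian \cite{AKS} proved regularity of flat free boundaries for a fixed continuous nonlinearity that may oscillate between two powers.

Energies with step potentials are known as multi-layer problems \cite{Acker,AHPS}.
Laurence and Stredulinsky \cite{LS} let the number of layers tend to infinity in order to construct solutions of semilinear equations with convex level sets; see also \cite{APS}.
This is the closest earlier use of our approximation.
We know of no rate or limit law for the free boundary in such a passage to the limit.
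On the statistical side, optimizing a discontinuous empirical criterion over a finite-dimensional parameter typically leads to cube-root asymptotics \cite{KP}.
The rates found here are different.

Several ingredients are classical.
Composition with a one-dimensional profile is standard in this subject \cite{AP,AKS}, and Friedman and Phillips \cite{FP} located dead cores near surfaces parallel to the fixed boundary when the reaction is strong.
The integral $\int F_\nu^{-1/2}$ is familiar from the strong maximum principle \cite{Vazquez}.
We use calibrations in the manner of Weierstrass and Hilbert (compare \cite{ABD}), Stampacchia's truncation \cite{KS}, and the integration by parts by which Malliavin calculus studies image measures \cite{Nualart}.
The main new step is a barrier construction whose constants do not depend on the number, size, or spacing of the atoms of the law.

We obtain four results.
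\begin{enumerate}[label=(\roman*)]
\item Along any sequence of laws converging in $W_1$ to the population law, the free boundaries converge if and only if an explicit scalar $s_\nu$ tends to zero.
\item The perturbed free boundary lies within $C(W_1^\lambda+s_\nu^2)$ of the parallel surface at distance $s_\nu$.
For the obstacle problem without critical points, $\lambda=1/2$, and this exponent is sharp.
\item For a population density $p$ with $p(0)>0$, the empirical free boundary is, with probability tending to one, an analytic hypersurface whose height over the population boundary is
\[
\sqrt{\frac{\log N}{2p(0)^2N}}\;Z_N+\frac{X_N(y)}{\sqrt N}.
\]
The scalar $Z_N$ is asymptotically standard normal, and $X_N$ converges in law to an independent continuous Gaussian field.
\item When the population law is a power law whose policy has contact of order $m+1>2$, the height is of order $N^{-1/(2m)}$.
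Its limit is again constant along the boundary.
\end{enumerate}

Section~\ref{sec:setting} states the model, and Section~\ref{sec:upper} treats the upper problem.
Section~\ref{sec:profiles} develops a comparison principle valid for every law.
The deterministic theory is in Section~\ref{sec:stability} and the limit laws are in Section~\ref{sec:empirical}.
Section~\ref{sec:example} contains an explicit example.
A discussion and a technical appendix close the paper.

\section{Setting and assumptions}
\label{sec:setting}

\subsection{The bilevel model}

Let $\Omega\subset\R^d$, $d\geq2$, be a bounded smooth domain, and let $g\in C^\infty(\partial\Omega)$ satisfy $0<g<1$.
A follower of type $\theta\in[0,1]$ who observes the policy value $z$ solves
\[
\min_{0\leq y\leq1}(\theta-z)y,
\]
and the leader incurs the loss $y$.
The response is set-valued at $z=\theta$.
We adopt the optimistic convention, which selects $y=\one_{\{z>\theta\}}$.
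For a probability law $\nu$ on $[0,1]$, the reduced integrand is $F_\nu(z)=\nu([0,z))$, and the leader minimizes
\begin{equation}
\J_\nu(v)=\int_\Omega\tfrac12|\nabla v|^2+F_\nu(v)\dd x
\quad\text{over }v\in H^1(\Omega),\ v\geq0,\ v|_{\partial\Omega}=g.
\label{eq:problem}
\end{equation}
A general smoothness cost $\frac\gamma2|\nabla v|^2$ reduces to this one by a dilation.
In contrast with \cite{Huang}, the policy is driven by its boundary values and there is no forcing term.

Put $a_\nu=\min\operatorname{supp}\nu$.
We only consider laws with $a_\nu<\min g$, which includes all laws near the population law below.
The symbol $u_\nu$ denotes an \emph{arbitrary} minimizer of \eqref{eq:problem}.
The region in which no follower acts, and its free boundary, are
\[
\Lambda_\nu=\{F_\nu(u_\nu)=0\},\qquad\Gamma_\nu=\partial\Lambda_\nu\cap\Omega.
\]
Recall that $W_1(\mu,\nu)=\int_0^1|F_\mu-F_\nu|$.

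\subsection{The population problem}

Fix a law $\mu$, and write $F=F_\mu$, $p=F'$, $u=u_\mu$, $\Gamma=\Gamma_\mu$, and $D=\{x\in\Omega:u(x)>0\}$.

\begin{assumption}[Population law]
\label{ass:law}
Either $p\in C^\infty([0,1])$ is positive and nondecreasing, in which case we set $\alpha=1$, or $F(z)=z^\alpha$ with $1<\alpha<2$.
We put $m=\alpha/(2-\alpha)\geq1$.
\end{assumption}

Thus $F$ is convex and Lipschitz on $[0,1]$, and $F(z)\asymp z^\alpha$.
The policy $u$ is unique and solves $\Delta u=p(u)\one_{\{u>0\}}$.
Define
\[
\tau(z)=\int_0^z\frac{\dd y}{\sqrt{2F(y)}},\qquad T=\tau(1),\qquad\rho=\tau(u)\quad\text{in }D.
\]

\begin{assumption}[Regular population policy]
\label{ass:regular}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\Gamma$ is a nonempty smooth compact hypersurface with $D$ on one side, $\rho\in C^\infty(\overline D)$, and $\nabla\rho\neq0$ on $\Gamma$.
\item $\nabla u\neq0$ on $\partial\Omega$, and every critical point of $u$ in $D$ is nondegenerate.
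\end{enumerate}
\end{assumption}

For $\alpha=1$, part (a) says exactly that all free boundary points are regular \cite{Caffarelli,KN}.
For the smoothness of $\rho$ at regular points when $\alpha>1$, see \cite{FK}.
Both assumptions are in force throughout.
They concern only the population problem.

Let $\n$ be the unit normal to $\Gamma$ pointing into $D$.
For a function or a constant $b$ on $\Gamma$, write
\[
\Gamma[b]=\{y+b(y)\n(y):y\in\Gamma\}.
\]
The \emph{shift} of a law $\nu$ is
\begin{equation}
s_\nu=\int_0^1\frac{\dd z}{\sqrt{2F(z)}}-\int_{a_\nu}^1\frac{\dd z}{\sqrt{2F_\nu(z)}}\in[-\infty,T).
\label{eq:shift}
\end{equation}
It does not involve $\Omega$, $g$, or $d$.
Constants $C,c>0$ depend only on $\Omega,g,\mu$ and on fixed exponents, unless stated otherwise.

\subsection{Guide to the main results}

The conclusions are distributed as follows.

\medskip
\noindent
\begin{tabularx}{\textwidth}{lXX}
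\toprule
Result & Perturbed law & Conclusion\\
\midrule
Theorem~\ref{thm:trapping} & close to a smooth reference & trapping between two profiles\\
Theorem~\ref{thm:wasserstein} & $W_1$ and $s_\nu$ small & H\"older stability up to the shift\\
Theorem~\ref{thm:criterion} & convergent in $W_1$ & criterion for convergence of $\Gamma_\nu$\\
Theorem~\ref{thm:clt} & empirical, $\alpha=1$ & two-scale central limit theorem\\
Theorem~\ref{thm:poisson} & empirical, $\alpha>1$ & Poisson limit\\
Proposition~\ref{prop:sharp} & two atoms near zero & instability and sharpness\\
\bottomrule
\end{tabularx}

\section{The upper variational problem}
\label{sec:upper}

\begin{proposition}[Existence and uniform stability]
\label{prop:crude}
Problem \eqref{eq:problem} has a minimizer.
Every minimizer is continuous in $\Omega$ and satisfies $a_\nu\leq u_\nu\leq\max g$, so that $\Lambda_\nu=\{u_\nu=a_\nu\}$.
Moreover,
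\[
\|u_\nu-u\|_\infty\leq C\|F_\nu-F\|_\infty^{1/2}.
\]
\end{proposition}

\begin{proof}
The function $F_\nu$ is nondecreasing and left-continuous, hence lower semicontinuous, and the direct method applies.
Truncation to $[a_\nu,\max g]$ does not increase $F_\nu(v)$, and it lowers the Dirichlet integral unless it leaves $v$ unchanged.
Since $0\leq F_\nu\leq1$, the harmonic replacement $v$ of $u_\nu$ in a ball $B_r\Subset\Omega$ satisfies $\int_{B_r}|\nabla(u_\nu-v)|^2\leq2|B_r|$.
Morrey's iteration then gives local H\"older continuity.

For $k>0$, let $\psi=(u_\nu-u-k)_+$.
The inequality $\J_\nu(u_\nu)\leq\J_\nu(u_\nu-\psi)$ reads
\begin{equation}
\int\tfrac12|\nabla\psi|^2+\nabla u\cdot\nabla\psi+F_\nu(u+k+\psi)-F_\nu(u+k)\leq0.
\label{eq:truncated}
\end{equation}
The equation for $u$ gives $\int\nabla u\cdot\nabla\psi\geq-\int p(u)\psi$.
Convexity gives $F(u+k+\psi)-F(u+k)\geq p(u)\psi$.
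Hence $\int|\nabla\psi|^2\leq4\|F_\nu-F\|_\infty|\{\psi>0\}|$.
The same bound holds for $(u-u_\nu-k)_+$, which vanishes outside $D$.
Apply Lemma~\ref{lem:stampacchia} with $q=\infty$.
\end{proof}

\section{One-dimensional profiles and comparison}
\label{sec:profiles}

\subsection{The profile of a law}

For $z\geq a_\nu$, let
\[
\tau_\nu(z)=T-\int_z^1\frac{\dd y}{\sqrt{2F_\nu(y)}},
\]
so that $\tau_\nu(a_\nu)=s_\nu$.
Let $\phi_\nu$ be the inverse function, extended by $a_\nu$ on $(-\infty,s_\nu]$.
It is convex and Lipschitz on $\R$.
Set
\[
\omega_\nu=2F_\nu\circ\phi_\nu,\qquad
\ell_\nu(t)=\frac1{\omega_\nu(t)}\int_{-\infty}^t\omega_\nu\quad(t>s_\nu).
\]
The weight $\omega_\nu$ is nondecreasing and left-continuous, vanishes exactly for $t\leq s_\nu$, and equals $(\phi_\nu')^2$ outside a countable set.
Therefore
\begin{equation}
0\leq\ell_\nu(t)\leq t-s_\nu,\qquad
\ell_\nu(\tau_\nu(z))=\frac1{2F_\nu(z)}\int_0^z\sqrt{2F_\nu}.
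\label{eq:ell}
\end{equation}

We omit the subscript when $\nu=\mu$.
On $[0,T]$, the profile $\phi$ is $t^{m+1}$ times a smooth positive function.
Hence $\ell$ is smooth there, with $\ell(0)=0$ and $\ell'(0)=1/(2m+1)$.
Since $\phi''=p(\phi)$ and $1-\ell'=2\ell\phi''/\phi'$, every smooth $v$ with values in $(0,T)$ satisfies
\begin{equation}
F'(\phi(v))-\Delta[\phi(v)]
=\phi''(v)\left(1-|\nabla v|^2-\frac{2\ell(v)}{1-\ell'(v)}\Delta v\right).
\label{eq:profile-equation}
\end{equation}
The bracket vanishes in $D$ for $v=\rho$.
In particular $\nabla\rho=\n$ on $\Gamma$.

We extend $\ell$ smoothly to $\R$, and we extend $\rho$ smoothly to $\overline\Omega$ with $\rho<0$ outside $\overline D$.
Fix $t_*\in(0,1/2)$ such that $\{|\rho|\leq2t_*\}\Subset\Omega$, $|\nabla\rho|\geq1/2$ on this set, and $\ell'\leq1/2$ on $[-2t_*,2t_*]$.

\subsection{A comparison principle for arbitrary laws}

The next lemma uses neither convexity nor an Euler equation for $u_\nu$.

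\begin{lemma}[Comparison by calibration]
\label{lem:calibration}
Let $U\subset\Omega$ be open.
Let $Y:U\times\R\to\R^d$ be bounded, of class $C^1$ in $x$ with $\nabla_xY$ bounded, and continuous at $(x,t)$ whenever $t$ lies outside a fixed countable set.
Put
\[
\HH(x,t)=\tfrac12\omega_\nu(t)\bigl(1-|Y(x,t)|^2\bigr)-\int_{-\infty}^t\omega_\nu(t')\dv_xY(x,t')\dd t'.
\]
Let $V$ be Lipschitz with $\nabla V=Y(x,V)$ almost everywhere, and let $v=\tau_\nu(u_\nu)$.
Fix a sign and set $\psi=\bigl(\pm(u_\nu-\phi_\nu(V))\bigr)_+$.
If $\psi\in H_0^1(U)$ and $\HH(x,v)>\HH(x,V)$ almost everywhere on $\{\psi>0\}$, then $\psi=0$.
\end{lemma}

\begin{proof}
Let $X(x,z)=\sqrt{2F_\nu(z)}\,Y(x,\tau_\nu(z))$ for $z>a_\nu$, let $X=0$ otherwise, and let $\Xi(x,z)=\int_0^zX(x,y)\dd y$.
For bounded $w\in H^1(U)$ with $w\geq a_\nu$, the chain rule gives
\[
\tfrac12|\nabla w|^2+F_\nu(w)=\tfrac12|\nabla w-X(x,w)|^2+\dv[\Xi(x,w)]+\HH(x,\tau_\nu(w)).
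\]
The chain rule is justified by mollifying in $z$, because $\nabla w=0$ almost everywhere on the preimage of a countable set.
For $w=\phi_\nu(V)$ the square vanishes and the last term equals $\HH(x,V)$.

Apply the identity to $u_\nu$ and to the competitor $u_\nu\mp\psi$, and subtract.
The divergence terms cancel after integration, since $\Xi(x,u_\nu)-\Xi(x,u_\nu\mp\psi)\in H^1_0(U)$.
Minimality yields
\[
\int_{\{\psi>0\}}\HH(x,v)-\HH(x,V)\dd x\leq0.
\]
Thus the open set $\{\psi>0\}$ is null, and hence empty.
\end{proof}

\begin{corollary}[Two radial barriers]
\label{cor:radial}
Let $B_R(x_0)\Subset\Omega$.
\begin{enumerate}[label=(\alph*)]
\item There is $c_d>0$ such that, if $s_\nu>-\infty$ and $u_\nu\leq\phi_\nu(s_\nu+c_dR)$ on $B_R(x_0)$, then $u_\nu(x_0)=a_\nu$.
\item Let $V(x)=(\operatorname{diam}\Omega)^{d+1}(|x-x_0|^{-d}-R^{-d})$.
If $u_\nu\geq\phi_\nu(0)$ on $\partial B_R(x_0)\cup\partial\Omega$, then $u_\nu\geq\phi_\nu(V)$ in $\Omega\setminus B_R(x_0)$.
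\end{enumerate}
\end{corollary}

\begin{proof}
For smooth $V$ take $Y=\nabla V(x)$, so that
\[
\HH(x,t)=\tfrac12\omega_\nu(t)(1-|\nabla V|^2)-\Delta V\int_{-\infty}^t\omega_\nu.
\]
In (b) we have $V\leq0$, $|\nabla V|\geq1$, and $\Delta V>0$.
Hence $\HH$ is strictly decreasing for $t\geq s_\nu$, and Lemma~\ref{lem:calibration} applies with the minus sign.

For (a), fix a smooth $\Theta$ that equals $(2^d-|x|^{-d})/(2^d-1)$ for $|x|\geq1/2$ and is negative in $B_{1/2}$.
Let $V=s_\nu+c_dR\,\Theta((x-x_0)/R)$.
For small $c_d$, we have $|\nabla V|\leq1/2$ and $c_dR|\Delta V|\leq1/4$.
Where $V>s_\nu$, we have $\Delta V<0$, so $\HH$ is strictly increasing for $t\geq s_\nu$.
Where $V\leq s_\nu$, we have $\HH(x,V)=0$, while \eqref{eq:ell} gives $\HH(x,t)\geq\omega_\nu(t)/8>0$ for $s_\nu<t\leq s_\nu+c_dR$.
Lemma~\ref{lem:calibration} gives $u_\nu\leq\phi_\nu(V)$ in the ball.
\end{proof}

\section{Quantitative free-boundary stability}
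\label{sec:stability}

\subsection{Reference solutions}

We compare $u_\nu$ with a smooth reference.
The \emph{trivial reference} is the population solution, and it suffices for all first-order statements.
For the second-order expansion when $\alpha=1$, we also use its linearized perturbations.

Let $\alpha=1$ and $\xi\in C_c^\infty(0,1)$.
Since $p'\geq0$, there is a unique $w\in C^\infty(\overline D)$ with
\begin{equation}
\Delta w-p'(u)w=\xi'(u)\quad\text{in }D,\qquad w=0\quad\text{on }\partial D.
\label{eq:linearized}
\end{equation}
Define
\begin{equation}
\LL\xi(y)=-\frac{\partial_\n w(y)}{p(0)}-\int_0^1\frac{\xi(z)}{(2F(z))^{3/2}}\dd z\qquad(y\in\Gamma).
\label{eq:L}
\end{equation}
The quotient $\zeta=w/\phi'(\rho)$ is smooth on $\overline D$ and equals $\partial_\n w/p(0)$ on $\Gamma$.
Extend it smoothly to $\overline\Omega$.

For small $h\geq0$, the function $\tilde F=F+h\xi$ is the distribution function of a law $\tilde\mu$.
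Denote its profile data by $\tilde\tau,\tilde\phi,\tilde\ell,\tilde s$.
Since $\xi$ vanishes near zero, $\tilde\tau(\phi(t))=t+\tilde s$ and $\tilde\ell(t+\tilde s)=\ell(t)$ for small $t>0$.
We use these formulas to extend the function $\chi=\tilde\tau\circ\phi$ and the function $\tilde\ell$ to the left.
The \emph{reference $(\xi,h)$} consists of these data and
\[
\tilde\rho=\chi(\rho+h\zeta),\qquad
\tilde u=\tilde\phi(\tilde\rho)=\phi(\rho+h\zeta),\qquad
A=\frac{\Delta\tilde\rho}{1-\tilde\ell'(\tilde\rho)}\quad\text{on }\{|\tilde\rho|\leq t_*\}.
\]
For $\alpha>1$ we allow only the trivial reference $h=0$.

From now on $h\leq h_0$, where $h_0>0$ depends on $\xi$ and will be decreased finitely many times.
The constants $C$ and $c$ never depend on $\xi$.
The differences $\tilde F-F$, $\tilde\rho-\rho$, and $\tilde\ell-\ell$ (on $[-1,T]$) are $O_\xi(h)$ in every $C^k$, and
\begin{equation}
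\tilde s=h\int_0^1\xi\,(2F)^{-3/2}\dd z+O_\xi(h^2).
\label{eq:reference-shift}
\end{equation}
We may therefore assume that $F/2\leq\tilde F\leq2F$, and that each $O_\xi(h)$ quantity used below is at most $h^{3/4}$.
In particular $\tilde\phi'(t)\asymp(t-\tilde s)_+^m$ for $t\leq T$.

\begin{lemma}[Residuals]
\label{lem:residual}
Fix $t_1>0$.
If $h_0$ is small, then
\begin{align}
|\Delta\tilde u-\tilde F'(\tilde u)|&\leq h^{3/2}&&\text{on }\{\tilde\rho\geq t_1\},
\label{eq:outer-residual}\\
\bigl|1-|\nabla\tilde\rho|^2-2A\tilde\ell(\tilde\rho)\bigr|&\leq C(\tilde\rho_-^{\,2}+h^{3/2})&&\text{on }\{|\tilde\rho|\leq t_*\}.
\label{eq:inner-residual}
\end{align}
\end{lemma}

\begin{proof}
On $\{\rho\geq t\}$, for any $t>0$, we have $\tilde u=u+hw+O_{\xi,t}(h^2)$ in $C^2$.
By \eqref{eq:linearized}, the left side of \eqref{eq:outer-residual} is $O_{\xi,t}(h^2)$ there.

Let $\mathcal R(x,h)$ be the expression inside the absolute value in \eqref{eq:inner-residual}.
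It is smooth in $(x,h)$.
By the preceding estimate and identity \eqref{eq:profile-equation} for $\tilde\mu$, both $\mathcal R(\cdot,0)$ and $\partial_h\mathcal R(\cdot,0)$ vanish on $\{\rho>0\}$.
Taylor's formula gives $|\mathcal R|\leq C\rho_-^2+O_\xi(h\rho_-^2+h^2)$.
\end{proof}

\subsection{Closeness of laws and of profiles}

Fix $\beta\in(0,1)$.
If $u$ has no critical point in $D$, the value $\beta=0$ is also allowed.

\begin{definition}
\label{def:close}
Let $0<\eps<1$, $z_\eps=\eps^{1/(2-\alpha)}$, and $G=F_\nu-\tilde F$.
The law $\nu$ is \emph{$\eps$-close} to the reference if
\begin{enumerate}[label=(C\arabic*)]
\item $|G(z)-G(z')|\leq\eps(|z-z'|+\eps)^\beta$ for $z,z'\in[0,1]$;
\item $|G|\leq F/4$ on $[z_\eps,1]$, and $\int_{z_\eps}^1|G(z)|z^{1-2\alpha}\dd z\leq\eps$;
\item $s_\nu^2\leq\eps$ and $h^{3/2}\leq\eps$.
\end{enumerate}
\end{definition}

These conditions allow $\nu$ to be purely atomic, and they persist when $\eps$ is increased.
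Since $G(0)=0$, they give $\|F_\nu-F\|_\infty\leq3\eps^{1/2}$.
Proposition~\ref{prop:crude} then yields
\begin{equation}
\|u_\nu-\tilde u\|_\infty\leq C\eps^{1/4}.
\label{eq:apriori}
\end{equation}

\begin{lemma}[Stability of the profile]
\label{lem:profile}
If $\nu$ is $\eps$-close to the reference, then
\[
\sup_{t\leq T}|\phi_\nu(t)-\tilde\phi(t)|+\int_{s_\nu}^T|\ell_\nu-\tilde\ell|\dd t\leq C\eps.
\]
\end{lemma}

\begin{proof}
On $[z_\eps,1]$, both $F_\nu$ and $\tilde F$ are comparable to $z^\alpha$.
There $\delta=|\tau_\nu-\tilde\tau|$ satisfies $\delta(z)\leq C\int_z^1|G|y^{-3\alpha/2}\dd y$.
Condition (C2), the identity $z_\eps^{1-\alpha/2}=\sqrt\eps$, and Fubini's theorem give
\begin{equation}
z^{1-\alpha/2}\delta(z)\leq C\eps,\qquad\delta(z)\leq C\sqrt\eps,\qquad\int_{z_\eps}^1\delta(z)z^{-\alpha/2}\dd z\leq C\eps.
\label{eq:delta}
\end{equation}
Let $t=\tau_\nu(z)$ with $z\in[z_\eps,1]$.
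Since $\tilde\phi'(t)\leq C(t-\tilde s)_+$ and $\tilde\tau(z)-\tilde s\leq Cz^{1-\alpha/2}$,
\[
|\phi_\nu(t)-\tilde\phi(t)|=|\tilde\phi(\tilde\tau(z))-\tilde\phi(t)|\leq C\bigl(z^{1-\alpha/2}+\delta(z)\bigr)\delta(z)\leq C\eps.
\]
For $t\leq\tau_\nu(z_\eps)$, monotonicity places both profiles in $[0,z_\eps+C\eps]$, and $z_\eps\leq\eps$.
This proves the first bound.

The interval $(s_\nu,\tau_\nu(z_\eps)]$ lies in $[-C\sqrt\eps,C\sqrt\eps]$.
On it $\ell_\nu$ and $\tilde\ell$ are $O(\sqrt\eps)$, so it contributes $O(\eps)$ to the integral.
For $t=\tau_\nu(z)$ with $z\geq z_\eps$, formula \eqref{eq:ell} and the Lipschitz continuity of $\tilde\ell$ give
\[
|\ell_\nu(t)-\tilde\ell(t)|\leq C\delta(z)+C|G(z)|z^{1-3\alpha/2}
+Cz^{-\alpha}\Bigl(z_\eps^{1+\alpha/2}+\int_{z_\eps}^z|G|y^{-\alpha/2}\dd y\Bigr).
\]
Integrate against $\dd t\leq Cz^{-\alpha/2}\dd z$.
Each term contributes $O(\eps)$, by \eqref{eq:delta}, (C2), and $\int_y^1z^{-3\alpha/2}\dd z\leq Cy^{1-3\alpha/2}$.
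\end{proof}

\subsection{A linear estimate away from the free boundary}

The square root in Proposition~\ref{prop:crude} can be removed on sets that stay away from the contact region.

\begin{lemma}[Approximate maximum principle]
\label{lem:outer}
Fix $t_1\in(0,t_*)$, and put $U=\{x\in\Omega:\tilde\rho>t_1\}$ and $e=u_\nu-\tilde u$.
If $\nu$ is $\eps$-close to the reference, then
\[
\|e\|_{L^\infty(U)}\leq2\max_{\{\tilde\rho=t_1\}}|e|+C(t_1)\eps.
\]
\end{lemma}

\begin{proof}
Constants may depend on $t_1$ in this proof.
Let $k_0$ be the maximum on the right.
For $k>k_0$, put $\psi=(e-k)_+\in H^1_0(U)$ and $f=\tilde u+k$.
We repeat \eqref{eq:truncated} with $\tilde u$ in place of $u$, and use \eqref{eq:outer-residual} and $\tilde F''\geq-h^{3/4}$.
With $\bar\eps=\eps+h^{3/4}\|e\|_{L^\infty(U)}$, this gives
\begin{equation}
\frac12\int|\nabla\psi|^2\leq\bar\eps\int\psi-\int\bigl[G(f+\psi)-G(f)\bigr].
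\label{eq:outer-energy}
\end{equation}

Suppose first that $\tilde u$ has critical points in $\overline U$.
For small $h$ they are nondegenerate points $x_j$ close to those of $u$.
Take a fixed smooth partition of unity $(\chi_j)$ on $\overline\Omega$ such that the support of $\chi_j$ avoids the other critical points.
Extend $G$ by constants outside $[0,1]$, and set
\[
G_j=G-G(f(x_j)),\qquad r_j=|x-x_j|+\eps,\qquad X=\frac{\nabla\tilde u}{|\nabla\tilde u|^2+\eps^2}.
\]
On $U\cap\operatorname{supp}\chi_j$ we have
\[
|X|\leq C/r_j,\qquad|\dv(\chi_jX)|\leq C/r_j^2,\qquad0\leq1-X\cdot\nabla f\leq C\eps^2/r_j^2.
\]
By \eqref{eq:apriori}, every $z\in[f,f+\psi]$ satisfies $|z-f(x_j)|\leq Cr_j^{1/4}$.
Hence (C1) gives $|G_j(z)|\leq C\eps r_j^{\beta/4}$ for such $z$.

The function $S_j=\int_f^{f+\psi}G_j$ belongs to $H^1_0(U)$, and
\[
\nabla S_j=[G(f+\psi)-G(f)]\nabla f+G_j(f+\psi)\nabla\psi.
\]
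Multiplying by $\chi_jX$ and integrating by parts, we obtain
\begin{align*}
\int\chi_j[G(f+\psi)-G(f)]
={}&\int\chi_j(1-X\cdot\nabla f)[G_j(f+\psi)-G_j(f)]\\
&-\int S_j\dv(\chi_jX)-\int\chi_jG_j(f+\psi)X\cdot\nabla\psi.
\end{align*}
With $\sigma=1+\sum_jr_j^{\beta/8-1}$, inequality \eqref{eq:outer-energy} becomes
\begin{equation}
\int|\nabla\psi|^2\leq C\int_{\{\psi>0\}}\bar\eps^{\,2}\sigma^2+\bar\eps\sigma^2\psi+\bar\eps\sigma|\nabla\psi|.
\label{eq:outer-weighted}
\end{equation}
If there is no critical point, the same calculation with $\chi_j=r_j=1$ and $G_j=G$ gives \eqref{eq:outer-weighted} with $\sigma=1$.

In both cases $\|\sigma\|_{L^q}\leq C$ for some $q>d$.
The inequalities of H\"older and Sobolev give
\[
\int\sigma^2\psi\leq C\|\psi\|_{L^{q/(q-2)}}\leq C|\{\psi>0\}|^{1/2-2/q+1/d}\|\nabla\psi\|_2.
\]
Since $1/d>1/q$, it follows that $\|\nabla\psi\|_2\leq C\bar\eps|\{\psi>0\}|^{1/2-1/q}$.
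Lemma~\ref{lem:stampacchia} gives $e\leq k_0+C\bar\eps$.
The argument for $-e$ is the same, with $f=\tilde u-k$ and $f-\psi$ in place of $f+\psi$.
For small $h_0$, the term $Ch^{3/4}\|e\|_{L^\infty(U)}$ is absorbed on the left.
\end{proof}

\subsection{The trapping theorem}

The main estimate combines the geometry of the reference with the profile of the perturbed law.

\begin{theorem}[Trapping between two profiles]
\label{thm:trapping}
There are $\eps_0,C_1>0$, independent of $\xi$, with the following property.
If $\eps\leq\eps_0$ and $\nu$ is $\eps$-close to a reference with $h\leq h_0(\xi)$, then every minimizer satisfies
\begin{equation}
\phi_\nu(\tilde\rho-C_1\eps)\leq u_\nu\leq\phi_\nu(\tilde\rho+C_1\eps)\qquad\text{in }\Omega.
\label{eq:trapping}
\end{equation}
\end{theorem}

\begin{proof}
In this proof we write $\rho,\ell$ for $\tilde\rho,\tilde\ell$, and $s,\omega$ for $s_\nu,\omega_\nu$.
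Let $(\mathrm T_M)$ denote the inequalities
\[
\phi_\nu(\rho-M)\leq u_\nu\leq\phi_\nu(\rho+M).
\]
We choose the constants in the following order: a large $K$, with $t_0=K^{-2}\leq t_*/2$; a small $t_1<t_0$; a number $M_0\leq\min\{t_1,t_0/K\}$ with $\max\rho+M_0<T$; a large $C_1$; and small $\eps_0$ and $h_0$.
We prove $(\mathrm T_{M_0})$, and then that $(\mathrm T_M)$ implies $(\mathrm T_{3M/4})$ whenever $C_1\eps\leq M\leq M_0$.
Iteration gives \eqref{eq:trapping}.

\emph{Step 1: initial trapping.}
If $\rho-M_0\leq s$, the lower bound only says that $u_\nu\geq a_\nu$.
Otherwise $\rho\geq M_0/2$, and $\tilde\phi(\rho)-\tilde\phi(\rho-M_0)\geq c(M_0)$.
Likewise $\tilde\phi(\rho+M_0)-\tilde\phi(\rho)\geq c(M_0)$ where $\rho\geq-M_0/2$.
In these cases \eqref{eq:apriori} and Lemma~\ref{lem:profile} give the required bound when $\eps_0$ is small.

If $\rho(x_0)<-M_0/2$, then $\tilde u=0$ on $B_R(x_0)$ with $R=cM_0$.
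On this ball $u_\nu\leq C\eps^{1/4}\leq\phi_\nu(s+c_dR)$, again by Lemma~\ref{lem:profile}.
Corollary~\ref{cor:radial}(a) gives $u_\nu(x_0)=a_\nu$.
Thus $(\mathrm T_{M_0})$ holds.

\emph{Step 2: improvement outside a collar.}
Assume $(\mathrm T_M)$.
Since $\tilde\phi'\leq Ct_1$ on $(-\infty,2t_1]$, we have $|u_\nu-\tilde u|\leq Ct_1M+C\eps$ on $\{\rho=t_1\}$, with $C$ independent of $t_1$.
Lemma~\ref{lem:outer} gives
\[
|u_\nu-\tilde u|\leq2Ct_1M+C(t_1)\eps\qquad\text{on }\{\rho\geq t_1\}.
\]
On the other hand, $\tilde\phi'\geq c(t_0)$ on $[t_0/2,T]$.
Choose $t_1$ small and then $C_1$ large.
By Lemma~\ref{lem:profile}, $(\mathrm T_{M/2})$ then holds on $\{\rho\geq t_0\}$.
On $\{\rho\leq-t_0\}$ it holds as well, since all three members of $(\mathrm T_M)$ equal $a_\nu$.

\emph{Step 3: barriers in the collar.}
Let $U=\{|\rho|<t_0\}$ and $I=[-2t_0,2t_0]$.
In Steps 3 and 4, the constants $C$ and those implicit in $O(\cdot)$ are independent of $K$.
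Put $E=(\ell_\nu-\ell)\one_{\{t>s\}}$ on $I$.
By \eqref{eq:ell} and Lemma~\ref{lem:profile}, for large $C_1$,
\[
|E|\leq Ct_0,\qquad\int_I|E|\leq C\eps\leq M/K^2.
\]
Fix a sign, and define on $\overline U\times I$
\begin{align*}
\kappa(t)&=\pm\Bigl(KM+K^2\int_{-2t_0}^t(|E|+M)\Bigr),\\
R(x,t)&=\bigl(|\nabla\rho(x)|^2-2A(x)E(t)-2\kappa(t)\bigr)^{1/2},\\
\eta(x,t)&=\int_0^t\Bigl(\frac{|\nabla\rho(x)|}{R(x,t')}-1\Bigr)\dd t'.
\end{align*}
For $K\geq5$ we have $KM\leq\pm\kappa\leq2KM\leq2t_0$.
Both $|\nabla\rho|$ and $R$ equal $1+O(t_0)$.
Differentiating in $x$ gives
\begin{equation}
\|\partial_t\eta(\cdot,t)\|_{C^2(U)}\leq C(|E(t)|+KM),\qquad\|\eta(\cdot,t)\|_{C^2(U)}\leq CM/K\leq M/8.
\label{eq:eta}
\end{equation}

The map $t\mapsto t+\eta(x,t)$ is increasing and bi-Lipschitz.
Hence
\[
V+\eta(x,V)=\rho(x)\pm\tfrac58M
\]
defines a Lipschitz function $V$ on $\overline U$, and
\begin{equation}
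M/2\leq\pm(V-\rho)\leq3M/4.
\label{eq:V}
\end{equation}
Each level set of $V$ is a regular level set of some $\rho-\eta(\cdot,t)$ and is therefore null.
Since $E$ has only countably many discontinuities, we may differentiate almost everywhere and obtain $\nabla V=Y(x,V)$, where
\[
Y=\frac{\nabla\rho-\nabla_x\eta}{1+\partial_t\eta}=R\,\q,\qquad\q=\frac{\nabla\rho-\nabla_x\eta}{|\nabla\rho|}.
\]
Extend $Y$ constantly in $t$ outside $I$.
By Step 2 and \eqref{eq:V}, the function $\psi=(\pm(u_\nu-\phi_\nu(V)))_+$ vanishes on $\partial U$.

\emph{Step 4: monotonicity of the calibration.}
Let $\HH$ be as in Lemma~\ref{lem:calibration}.
Put
\[
Z=|\nabla\rho|^2+2A\ell(t)-2\kappa(t),\qquad P=1-|\q|^2Z.
\]
For $t>s$ we have $R^2=Z-2A\ell_\nu$.
Consequently, for all $t\in I$,
\[
\HH=\tfrac12\omega P+|\q|^2A\int_{-\infty}^t\omega-\int_{-\infty}^t\omega\dv_xY.
\]
The functions $P$ and $\q$ are Lipschitz in $t$.
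Thus the discontinuous function $\ell_\nu$ has dropped out of the terms that must be differentiated.
For fixed $x$, in the sense of measures in $t$,
\begin{equation}
\dd\HH=\tfrac12P\dd\omega+\omega Q\dd t,\qquad
Q=|\q|^2\bigl(\kappa'+A(1-\ell'(t))\bigr)-\dv_xY-\tfrac12R^2\partial_t|\q|^2.
\label{eq:dH}
\end{equation}

Let $t\geq s$ and $|t-\rho(x)|\leq M$.
Then $\rho_-^2\leq2s^2+2M^2\leq CM$, so \eqref{eq:inner-residual} gives $Z=1-2\kappa+O(M)$.
By \eqref{eq:eta}, $|\q|^2=1+O(M)$.
Hence
\[
\pm P\geq2KM-CM>0.
\]
The definition of $A$ gives $A(1-\ell'(t))=\Delta\rho+O(M)$.
By \eqref{eq:eta}, both $\dv_xY-\Delta\rho$ and $\partial_t|\q|^2$ are $O(|E|+KM)$.
The two terms $\Delta\rho$ in $Q$ cancel, and for large $K$
\[
\pm Q\geq\tfrac12K^2(|E|+M)-C(|E|+KM)>0.
\]

Since $\dd\omega\geq0$, formula \eqref{eq:dH} shows that $\pm\HH(x,\cdot)$ is nondecreasing on $[\rho-M,\rho+M]$ and strictly increasing on the part where $t\geq s$.
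Let $v=\tau_\nu(u_\nu)$, and consider a point where $\psi>0$.
For the plus sign, $(\mathrm T_M)$ gives $\max\{V,s\}<v\leq\rho+M$.
For the minus sign, it gives $\max\{\rho-M,s\}\leq v<V$.
In either case $\HH(x,v)>\HH(x,V)$, so $\psi=0$ by Lemma~\ref{lem:calibration}.
Together with \eqref{eq:V}, this proves $(\mathrm T_{3M/4})$ in $U$.
\end{proof}

\begin{corollary}[Location of the free boundary]
\label{cor:location}
In the setting of Theorem~\ref{thm:trapping}, and after decreasing $\eps_0$, we have $\|u_\nu-\tilde u\|_\infty\leq C\eps$.
The set $\Gamma_\nu$ lies in a fixed tubular neighborhood of $\Gamma$ and meets each of its normal segments.
Every point $y+t\n(y)\in\Gamma_\nu$ of this neighborhood satisfies
\[
|t-s_\nu-h\LL\xi(y)|\leq C\eps.
\]
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:trapping} and Lemma~\ref{lem:profile}.
Also by \eqref{eq:trapping},
\[
\{\tilde\rho\leq s_\nu-C_1\eps\}\subset\Lambda_\nu\subset\{\tilde\rho\leq s_\nu+C_1\eps\}.
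\]
Thus $\Gamma_\nu$ lies within $C\sqrt\eps$ of $\Gamma$, meets every normal segment, and satisfies $|\tilde\rho-s_\nu|\leq C_1\eps$.
For $y\in\Gamma$ we have $\tilde\rho(y)=\tilde s+h\zeta(y)$ and $\partial_\n\tilde\rho(y)=1+O_\xi(h)$.
By \eqref{eq:L} and \eqref{eq:reference-shift},
\[
\tilde\rho(y+t\n(y))=t-h\LL\xi(y)+O(t^2+h^{3/2}).\qedhere
\]
\end{proof}

\subsection{Wasserstein stability up to a parallel displacement}

\begin{theorem}[H\"older stability after the shift]
\label{thm:wasserstein}
Let $\lambda=2/(3m+1)=(2-\alpha)/(1+\alpha)$.
If $\alpha=1$ and $u$ has a critical point in $D$, take instead any $\lambda\in(0,1/2)$.
There are $C,c>0$ such that, for every law $\nu$ with $W_1(\mu,\nu)+|s_\nu|\leq c$ and every minimizer,
\begin{equation}
d_H\bigl(\Gamma_\nu,\Gamma[s_\nu]\bigr)+\|u_\nu-u\|_\infty\leq C\bigl(W_1(\mu,\nu)^\lambda+s_\nu^2\bigr).
\label{eq:wasserstein}
\end{equation}
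\end{theorem}

\begin{proof}
Let $G=F_\nu-F$ and $W=\|G\|_{L^1}>0$.
We verify Definition~\ref{def:close} for the trivial reference, with $\eps=C_2W^\lambda+s_\nu^2$ and $C_2$ large.
Choose an admissible $\beta$ with $\lambda(1+\beta)\leq1/2$.

Let $L$ be the Lipschitz constant of $F$.
If $G(z)=\delta>0$, then $\delta\leq1-F(z)\leq L(1-z)$, and monotonicity of $F_\nu$ gives $G(z+y)\geq\delta-Ly$ for $0\leq y\leq\delta/L$.
Negative values are treated on the left of $z$.
Hence $\|G\|_\infty^2\leq2LW$.
Thus $2\|G\|_\infty\leq\eps^{1+\beta}$, which implies (C1).

Suppose that $|G(z)|>F(z)/4$.
Since $p(y)\leq Cy^{\alpha-1}$, the same monotonicity gives $|G|\geq F(z)/8$ on $[(1-c)z,z]$ or on $[z,(1+c)z]$.
The second case occurs when $G(z)>0$; then $F(z)<4/5$, and the interval lies in $[0,1]$.
It follows that $W\geq cz^{1+\alpha}$.
Since $z_\eps^{1+\alpha}\geq C_2W$, this forces $z<z_\eps$.
Finally,
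\[
\int_{z_\eps}^1|G|z^{1-2\alpha}\dd z\leq Wz_\eps^{1-2\alpha}\leq z_\eps^{2-\alpha}=\eps.
\]
This proves (C2), and Corollary~\ref{cor:location} applies.
\end{proof}

\begin{theorem}[The shift is the only obstruction]
\label{thm:criterion}
Suppose that $W_1(\nu_n,\mu)\to0$, and choose any minimizers $u_{\nu_n}$.
Then $u_{\nu_n}\to u$ uniformly, and
\[
d_H(\Gamma_{\nu_n},\Gamma)\to0\quad\Longleftrightarrow\quad s_{\nu_n}\to0,
\]
with the convention $d_H(\varnothing,\Gamma)=\infty$.
\end{theorem}

\begin{proof}
The distribution functions converge uniformly, so the policies do too, by Proposition~\ref{prop:crude}.
Theorem~\ref{thm:wasserstein} proves that $s_{\nu_n}\to0$ is sufficient.

Since $\tau_{\nu_n}\to\tau$ pointwise on $(0,1]$, we have $\limsup s_{\nu_n}\leq0$ and $\phi_{\nu_n}(0)\to0$.
Suppose that $s_{\nu_n}\leq-\delta<0$ along a subsequence.
Take a ball $B_{R'}(x_0)\subset D$ touching $\Gamma$ at a point $y$.
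Choose $R<R'$ so close to $R'$ that the function in Corollary~\ref{cor:radial}(b) satisfies $V(y)>-\delta$.
The hypothesis of that corollary holds for large $n$.
Hence $u_{\nu_n}\geq\phi_{\nu_n}(V)>a_{\nu_n}$ in a fixed neighborhood of $y$, which therefore misses $\Gamma_{\nu_n}$.
\end{proof}

\subsection{The linear response of the shape}

Let $\alpha=1$ and $\beta=1/4$.
Condition (C1) gives $|G(z)|\leq2\eps z^{1/4}$ for $z\geq\eps$.
Therefore
\begin{equation}
\text{(C1) and (C3) imply that $\nu$ is $C\eps$-close to the reference.}
\label{eq:simple-close}
\end{equation}
Let $\mathcal C$ be the closure of $C_c^\infty(0,1)$ in the H\"older space $C^{1/4}([0,1])$.
The integral in \eqref{eq:L} is an unbounded functional on $\mathcal C$, but its singularity cancels that of the normal derivative.

\begin{proposition}[Boundedness of the response]
\label{prop:L}
The map $\LL$ extends to a bounded linear operator $\mathcal C\to C(\Gamma)$.
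\end{proposition}

\begin{proof}
Let $0\neq\xi\in C_c^\infty(0,1)$, and let $h>0$ be small.
The law $\tilde\mu$ is $h^{3/2}$-close to the reference $(\xi,h)$.
By \eqref{eq:simple-close}, it is also $Ch\|\xi\|_{C^{1/4}}$-close to the trivial reference.
The two resulting applications of Corollary~\ref{cor:location} give
\[
h\|\LL\xi\|_\infty\leq Ch\|\xi\|_{C^{1/4}}+Ch^{3/2}.
\]
Divide by $h$ and let $h\to0$.
\end{proof}

\section{Empirical measures and limit laws}
\label{sec:empirical}

Let $\theta_1,\theta_2,\ldots$ be independent with law $\mu$, and let $\mu_N=N^{-1}\sum_{i\leq N}\delta_{\theta_i}$.
We replace the subscript $\mu_N$ by $N$ and put $G_N=F_N-F$.
Let $\xi_N$ be the piecewise linear interpolant of $\sqrt N\,G_N$ at the points $j/N$.
All estimates below are proved on events determined by the sample, and they hold there for all minimizers simultaneously.
The limit laws are therefore valid for any measurable choice of minimizer.

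By Lemma~\ref{lem:modulus}, there are $L_N=\OP(1)$ such that
\begin{equation}
|G_N(z)-G_N(z')|\leq L_NN^{-1/2}\bigl(|z-z'|+N^{-1}\bigr)^{1/3}.
\label{eq:modulus}
\end{equation}
In particular,
\begin{equation}
\|\xi_N\|_{C^{1/3}}\leq CL_N,\qquad\|G_N-N^{-1/2}\xi_N\|_\infty\leq CL_NN^{-5/6}.
\label{eq:interpolant}
\end{equation}
A bounded set of $C^{1/3}$ functions vanishing at $0$ and $1$ is relatively compact in $\mathcal C$.
Donsker's theorem thus gives $\xi_N\tod\mathbb B\circ F$ in $\mathcal C$, where $\mathbb B$ is a standard Brownian bridge.

\subsection{The empirical shift}

Write $\iota(x)=x^{-1/2}$ for $x>0$ and $\iota(0)=0$.

\begin{proposition}[Limit law of the shift]
\label{prop:shift}
If $\alpha=1$, then
\[
\Bigl(\sqrt{N/\log N}\,s_N,\ \xi_N\Bigr)\tod\Bigl(\frac Z{\sqrt2\,p(0)},\ \mathbb B\circ F\Bigr)\quad\text{in }\R\times\mathcal C,
\]
where $Z$ is standard normal and independent of $\mathbb B$.
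If $\alpha>1$ and $\Pi$ is a Poisson process of unit rate, then
\begin{equation}
N^{1/(2m)}s_N\tod S_\alpha:=\frac1{\sqrt2}\int_0^\infty\bigl[y^{-\alpha/2}-\iota(\Pi(y^\alpha))\bigr]\dd y.
\label{eq:S}
\end{equation}
The law of $S_\alpha$ has no atoms.
\end{proposition}

\begin{proof}
By \eqref{eq:shift},
\begin{equation}
s_N=\sqrt{N/2}\int_0^1\bigl[\iota(NF(z))-\iota(NF_N(z))\bigr]\dd z.
\label{eq:sN}
\end{equation}
Let $X$ be binomial or Poisson with mean $x>0$.
If $x\leq1$, then $|\iota(x)-\iota(X)|\leq x^{-1/2}$.
If $x\geq1$, then
\begin{equation}
\mathbb E\bigl|\iota(x)-\iota(X)-\tfrac12x^{-3/2}(X-x)\bigr|\leq Cx^{-3/2}.
\label{eq:taylor}
\end{equation}
Indeed, the remainder is at most $Cx^{-5/2}(X-x)^2$ when $X\geq x/2$.
It is bounded on the complementary event, whose probability is at most $e^{-x/8}$.

Let $\alpha=1$, and define $z_N\asymp1/N$ by $NF(z_N)=1$.
The interval $[0,z_N]$ and the remainder in \eqref{eq:taylor} each contribute $O(N^{-1/2})$ to \eqref{eq:sN} in mean.
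Hence
\[
s_N=\frac1N\sum_{i=1}^N\bigl(\Psi_N(\theta_i)-\mathbb E\Psi_N\bigr)+\OP(N^{-1/2}),\qquad
\Psi_N(\theta)=\int_{\max\{\theta,z_N\}}^1(2F)^{-3/2}\dd z.
\]
Since $\int_\theta^1(2F)^{-3/2}\sim2(2p(0))^{-3/2}\theta^{-1/2}$ as $\theta\to0$, we have
\[
\mathbb E\Psi_N=O(1),\qquad\mathbb E\Psi_N^2\sim\frac{\log N}{2p(0)^2},\qquad0\leq\Psi_N\leq C\sqrt N=o\bigl(\sqrt{N\log N}\bigr).
\]
The covariance of $\Psi_N/\sqrt{\log N}$ with any bounded function tends to zero.
The multivariate Lindeberg theorem and the tightness of $\xi_N$ give the joint limit.

Let $\alpha>1$.
Substitute $z=N^{-1/\alpha}y$ in \eqref{eq:sN}, and note that $1/\alpha-1/2=1/(2m)$.
On each interval $[0,R]$, the counting process $NF_N(N^{-1/\alpha}y)$ converges in law to $\Pi(y^\alpha)$, and so does the corresponding integral.
By \eqref{eq:taylor}, $\mathbb E|\iota(x)-\iota(X)|\leq C/x$ for $x\geq1$.
Thus the range $y>R$ contributes at most $CR^{1-\alpha}$ in mean, uniformly in $N$ and also in the limit.
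This proves \eqref{eq:S}.
Given the other points of $\Pi$, the first point has a density, and $S_\alpha$ is a strictly increasing function of it.
\end{proof}

\subsection{A two-scale central limit theorem}

We use the following flatness theorem \cite{AC,DeSilva,KN}.
There is $\delta_0(d)>0$ such that, if $v\geq0$ minimizes $\int_{B_1}|\nabla v|^2+\one_{\{v>0\}}$ for its boundary values and $(x_d-\delta_0)_+\leq v\leq(x_d+\delta_0)_+$ in $B_1$, then $\partial\{v>0\}\cap B_{1/4}$ is an analytic graph in the direction $x_d$.

\begin{lemma}[Regularity of the first layer]
\label{lem:graph}
Suppose that, for each $\delta>0$, with probability tending to one, $\mu_N$ is $\delta N^{-1/(2m)}$-close to some reference with $h\leq\min\{h_0(\xi),N^{-1/2}\}$.
Then, with probability tending to one, $\Gamma_N$ is an analytic hypersurface of the form $\Gamma[b_N]$ with $b_N\in C^\infty(\Gamma)$.
\end{lemma}

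\begin{proof}
Let $\theta_{(1)}<\theta_{(2)}$ be the two smallest observations, and put $r=\sqrt{N/2}\,(\theta_{(2)}-\theta_{(1)})$.
Then
\[
\phi_N(t)=\theta_{(1)}+\sqrt{2/N}\,(t-s_N)_+\qquad(t\leq s_N+r).
\]
By the Poisson limit of the lowest order statistics, $N^{1/(2m)}r$ converges in law to a finite, strictly positive variable.
Hence, for each fixed small $\delta>0$, with probability tending to one Theorem~\ref{thm:trapping} applies with $C_1\eps\leq\delta r$.

Let $x_0=y+t\n(y)\in\Gamma_N$, and put $v=\sqrt{N/2}\,(u_N-\theta_{(1)})$.
We have $|\tilde\rho(x_0)-s_N|\leq\delta r$.
In $B_{r/2}(x_0)$ we also have $\nabla\tilde\rho=\n(y)+\oP(1)$, uniformly in $x_0$.
With probability tending to one, \eqref{eq:trapping} therefore gives, in all these balls,
\[
\bigl(\n(y)\cdot(x-x_0)-3\delta r\bigr)_+\leq v\leq\bigl(\n(y)\cdot(x-x_0)+3\delta r\bigr)_+<r.
\]
For functions $v$ with values in $[0,r]$, the energy $N\J_N$ equals $\int|\nabla v|^2+\one_{\{v>0\}}$.
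Truncation to $[0,r]$ does not increase the latter functional, so $v$ minimizes it in the ball.

For $6\delta\leq\delta_0$, the flatness theorem shows that $\Gamma_N\cap B_{r/8}(x_0)$ is an analytic graph in the direction $\n(y)$.
By Corollary~\ref{cor:location}, all points of $\Gamma_N$ on the normal segment through $y$ lie within $C\delta r<r/8$ of $x_0$.
So this segment meets $\Gamma_N$ exactly once, and transversally.
\end{proof}

\begin{theorem}[Fluctuations for the obstacle problem]
\label{thm:clt}
Let $\alpha=1$.
Then $\|u_N-u\|_\infty=\OP(N^{-1/2})$.
With probability tending to one, $\Gamma_N$ is an analytic hypersurface $\Gamma[b_N]$, and
\begin{equation}
b_N=s_N+N^{-1/2}\LL\xi_N+\oP(N^{-1/2})\qquad\text{in }C(\Gamma).
\label{eq:expansion}
\end{equation}
Consequently, with $Z$ standard normal and independent of $\mathbb B$,
\[
\Bigl(\sqrt{\frac N{\log N}}\,s_N,\ \sqrt N\,(b_N-s_N)\Bigr)\tod\Bigl(\frac Z{\sqrt2\,p(0)},\ \LL(\mathbb B\circ F)\Bigr)\quad\text{in }\R\times C(\Gamma).
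\]
In particular, $\sqrt{N/\log N}\,b_N$ converges in law to a constant function on $\Gamma$, and
\[
\sqrt{\frac N{\log N}}\;d_H(\Gamma_N,\Gamma)\tod\frac{|Z|}{\sqrt2\,p(0)}.
\]
\end{theorem}

\begin{proof}
Take $\beta=1/4$ and $h=N^{-1/2}$.
By Proposition~\ref{prop:shift}, $s_N^2=\oP(h)$.
Hence \eqref{eq:modulus} and \eqref{eq:simple-close} show that $\mu_N$ is $\OP(h)$-close to the trivial reference.
Corollary~\ref{cor:location} gives the policy estimate.

Fix $L,\delta>0$.
On the event $\{L_N\leq L\}$, the function $\xi_N$ lies in a fixed compact subset of $\mathcal C$.
Cover this set by finitely many balls of radius $\delta$ with centers in $C_c^\infty(0,1)$, and let $\xi$ be a center within distance $\delta$ of $\xi_N$.
For large $N$, we have $h\leq h_0(\xi)$ for all centers.
By \eqref{eq:interpolant}, the function $G=G_N-h\xi$ satisfies, for large $N$,
\[
|G(z)-G(z')|\leq\delta h|z-z'|^{1/4}+CLh^{5/3}\leq2\delta h\bigl(|z-z'|+2\delta h\bigr)^{1/4}.
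\]
If also $s_N^2\leq\delta h$, then by \eqref{eq:simple-close} the law $\mu_N$ is $C\delta h$-close to the reference $(\xi,h)$.
Here $C$ is independent of $L$ and $\delta$.
As $L$ is arbitrary, Lemma~\ref{lem:graph} applies.
Corollary~\ref{cor:location} and Proposition~\ref{prop:L} give, with probability tending to one,
\[
\|b_N-s_N-h\LL\xi_N\|_\infty\leq C\delta h+h\|\LL(\xi-\xi_N)\|_\infty\leq C'\delta h.
\]
This proves \eqref{eq:expansion}.
The limit laws follow from Proposition~\ref{prop:shift}, since $d_H(\Gamma[b],\Gamma)=\|b\|_\infty$ for small $b$.
\end{proof}

\subsection{Higher-order contact}

\begin{theorem}[Fluctuations for power laws]
\label{thm:poisson}
Let $1<\alpha<2$.
With probability tending to one, $\Gamma_N$ is an analytic hypersurface $\Gamma[b_N]$, and
\[
N^{1/(2m)}b_N\tod S_\alpha\qquad\text{in }C(\Gamma),
\]
where the limit is the constant function given by \eqref{eq:S}.
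\end{theorem}

\begin{proof}
Take $\beta=1/3$ and $\eps=N^{-\varkappa}$, where
\[
\frac1{2m}=\frac{2-\alpha}{2\alpha}<\varkappa<\min\Bigl\{\frac12,\ \frac1m,\ \frac{2-\alpha}{2(\alpha-1/3)}\Bigr\}.
\]
For the trivial reference, (C1) and (C3) hold with probability tending to one, by \eqref{eq:modulus} and Proposition~\ref{prop:shift}.
The last restriction on $\varkappa$ implies that $z_\eps\geq1/N$ and that $\vartheta=N^{-1/2}z_\eps^{1/3-\alpha}$ is a negative power of $N$.
On $[z_\eps,1]$ we then have $|G_N(z)|\leq2L_NN^{-1/2}z^{1/3}\leq2L_N\vartheta F(z)$, and
\[
\int_{z_\eps}^1|G_N|z^{1-2\alpha}\dd z\leq2L_N\log N\,\max\{N^{-1/2},\vartheta\eps\}=\oP(\eps).
\]
Thus (C2) also holds with probability tending to one.
Lemma~\ref{lem:graph} and Corollary~\ref{cor:location} give $\|b_N-s_N\|_\infty\leq CN^{-\varkappa}$, and \eqref{eq:S} completes the proof.
\end{proof}

Here the population profile has derivative of order $t^m$.
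The exponent $1/(2m)$ agrees with the one predicted formally in \cite{Huang} for a one-dimensional crossing of order $m>1$, although the degeneracy there comes from the forcing.

\section{An explicit radial example}
\label{sec:example}

Let $\mu$ be uniform.
For $R>0$, let $U_R$ vanish on $[0,R]$ and satisfy $U_R'(\varrho)=(\varrho^d-R^d)/(d\varrho^{d-1})$ for $\varrho>R$.
Take $\Omega=B_L$ and $g=1/2$, where $U_1(L)=1/2$.
Then $u(x)=U_1(|x|)$ and $\Gamma=\partial B_1$.
Assumption~\ref{ass:regular} holds, with no critical points in $D$.
For $0<\eta<\sigma<1/2$, consider
\[
\nu=\eta\,\delta_0+(\sigma-\eta)\,\delta_\sigma+\one_{[\sigma,1]}\dd\theta.
\]
Direct calculation gives
\[
\frac{\sigma^2}4\leq W_1(\mu,\nu)\leq\frac{\sigma^2}2,\qquad W_\infty(\mu,\nu)\leq\sigma,\qquad s_\nu=\sqrt{2\sigma}-\frac\sigma{\sqrt{2\eta}}.
\]

\begin{proposition}[Instability and sharpness]
\label{prop:sharp}
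Let $\sigma\to0$.
\begin{enumerate}[label=(\alph*)]
\item If $\eta=\sigma^2$, then $W_\infty(\mu,\nu)\to0$, but $\Gamma_\nu$ does not converge to $\Gamma$.
\item If $\eta=\sigma/4$, then $s_\nu=0$, and some minimizer has as its free boundary the sphere of radius $1-\frac{d-1}2\sigma+O(\sigma^{3/2})$.
Hence the exponent $1/2$ in \eqref{eq:wasserstein} cannot be increased.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), $s_\nu\to-1/\sqrt2$, and Theorem~\ref{thm:criterion} applies.

For (b), put $r=\sqrt{2\sigma}$ and $H=d-1$.
Schwarz symmetrization of $1/2-u_\nu$ produces a radial nondecreasing minimizer $v(\varrho)$.
It vanishes exactly on $[0,R_1]$, and $R_1=1+O(r^2)$ by Theorem~\ref{thm:wasserstein}.
It is harmonic where $0<v<\sigma$, and $\Delta v=1$ where $v>\sigma$.
Radial inner variations show that $F_\nu(v)-\frac12v'^2$ has a continuous representative on $(0,L)$.
Therefore $v'(R_1+)=r/2$, and $v'=\frac r2(R_1/\varrho)^H$ up to the first radius $R_2$ at which $v=\sigma$.
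Integration gives
\[
R_2-R_1=r+\tfrac H2r^2+O(r^3).
\]
Since $v'(R_2-)>0$, the same continuity excludes a plateau at height $\sigma$.
It also gives $v'(R_2+)^2=v'(R_2-)^2+\frac34r^2$, so that $v'(R_2+)=r-\frac H4r^2+O(r^3)$.

On $[R_2,L]$ we have $v=U_R+k$ for some $R<R_2$ and some constant $k$.
From $U_R'(R+x)=x-\frac H{2R}x^2+O(x^3)$ we obtain
\[
R_2-R=r+\tfrac H4r^2+O(r^3),\qquad k=\sigma-U_R(R_2)=O(r^3).
\]
Since $\partial_RU_R(L)<0$, the boundary condition gives $R=1+O(r^3)$.
Hence $R_1=1-\frac H4r^2+O(r^3)$.
\end{proof}

\section{Discussion and outlook}

With all-or-nothing followers, the position of the free boundary and its shape respond to different features of the law.
The position is sensitive to the lowest types, which control a thin layer next to the contact set.
To leading order that layer is one-dimensional and has the same profile at every boundary point.
Even distinct components of $\Gamma$ therefore move by the same amount.
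The shape responds to the whole law through the bounded operator $\LL$.

This separation also accounts for the logarithm.
A formal linearization assigns to an observation near zero an influence of order $\theta^{-1/2}$, which just fails to be square integrable.
Theorem~\ref{thm:clt} shows that the entire divergence is carried by the scalar $s_N$.
The corresponding constant depends on the population only through $p(0)$.

The hypotheses leave several cases open.
We require a population boundary without singular points and a policy with only nondegenerate critical points in $D$.
Sharpness of the Wasserstein exponent is proved only for $\alpha=1$.
For that value of $\alpha$, we do not know whether the endpoint $1/2$ persists in the presence of critical points.
Concave population potentials would need an additional stability assumption, because Proposition~\ref{prop:crude} and Lemma~\ref{lem:outer} use the convexity of $F$.

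\appendix
\section{Auxiliary estimates}

Both lemmas are standard, and we include the short proofs of the forms used above.

\begin{lemma}[Stampacchia's truncation]
\label{lem:stampacchia}
Let $U\subset\Omega$ be open, $e\in H^1(U)$, and $d<q\leq\infty$.
Suppose that, for all $k>k_0$, the function $\psi_k=(e-k)_+$ belongs to $H^1_0(U)$ and satisfies $\|\nabla\psi_k\|_2\leq\eps|\{\psi_k>0\}|^{1/2-1/q}$.
Then $e\leq k_0+C\eps$.
\end{lemma}

\begin{proof}
Let $y(k)=\int\psi_k$, so that $-y'(k)=|\{\psi_k>0\}|$ almost everywhere.
Put $\delta=1/d-1/q>0$.
The $W^{1,1}$ Sobolev inequality and H\"older's inequality give $y\leq C\eps(-y')^{1+\delta}$.
Thus $y^{\delta/(1+\delta)}$ is at most $C\eps^{\delta/(1+\delta)}$, and while positive it decreases at rate at least $c\eps^{-1/(1+\delta)}$.
\end{proof}

\begin{lemma}[Modulus of the empirical process]
\label{lem:modulus}
Estimate \eqref{eq:modulus} holds with $L_N=\OP(1)$.
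\end{lemma}

\begin{proof}
Let $I$ be a half-open dyadic interval of length $2^{-j}\geq1/N$.
Since $\mu(I)\leq C2^{-j}$, Bernstein's inequality gives, for $L\geq1$,
\[
\mathbb P\bigl(|\mu_N(I)-\mu(I)|>LN^{-1/2}2^{-j/3}\bigr)\leq2\exp(-cL2^{j/6}).
\]
The sum over all such $I$ tends to zero as $L\to\infty$, uniformly in $N$.
Any interval $[z,z')$ lies between two unions of these dyadic intervals whose $\mu$-measures differ by at most $C/N$.
Each union can be written with at most two intervals of each length, all lengths being at most $|z-z'|+4/N$.
Summing the geometric series proves the claim.
\end{proof}

\end{document}
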